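# Attracting Saddle Points of the Volume-Ratio BCA Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—The volume-ratio algorithm of Bounded Component Analysis (BCA) separates bounded, possibly dependent, sources by subgradient ascent. Inan, Erdogan and Cruces proved that its stationary points are perfect separators or saddle points, and left its global convergence open. We show that global convergence fails for three or more real sources, even with random initialization and ideal data. For every number of sources $p\ge3$ there is an open set of mixing matrices for which, with steps $\gamma/(t+t_0)$ and $t_0$ large, a positive-measure set of initial separators converges to a non-separating saddle. For $p\ge7$ this happens for orthogonal mixtures of sources with equal ranges, and more than $p/14$ outputs remain mixed. For $p\ge8$ and a suitable open set of mixing matrices, it happens for all rules $\gamma(t+t_0)^{-\alpha}$ with $0\le\alpha\le1$ and $t_0$ large, including constant steps. For two sources, every square-summable rule with divergent sum separates from almost every initialization.

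*Index terms*—Bounded Component Analysis, global convergence, subgradient method, saddle points, weighing matrices

## I. INTRODUCTION

Blind Source Separation (BSS) recovers signals from unknown mixtures, most often by assuming that they are independent [2]. Bounded sources can also be separated by minimizing the output ranges [3], [4]. Cruces [5] showed that for such sources independence can be replaced by a condition on the joint support, which led to Bounded Component Analysis (BCA). Erdogan [6] then introduced geometric objectives and subgradient algorithms that extract all sources in parallel, even when they are correlated.

These objectives are neither concave nor smooth. Inan, Erdogan and Cruces [1] proved that every stationary point of the algorithms is a perfect separator or a saddle point. They argued that small perturbations drive the iterations away from saddles. They also reported experiments supporting global convergence for steps with zero limit and divergent sum, and left the convergence problem open.

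General optimization theory points the same way. For smooth objectives, randomly initialized gradient methods avoid strict saddles [7], [8]. For tame non-smooth objectives, bounded subgradient sequences approach stationary points [9]. Strict saddles with an active manifold are avoided by proximal methods [10] and by subgradient methods with injected noise [11], [12]. Convergence to global minima from almost every initialization has also been studied for robust recovery problems [13]. None of these results decides the problem for the BCA iteration.

In this article, we answer the problem negatively for the volume-ratio algorithm with real sources. Some of the stationary points listed in [1] attract sets of positive measure, although the objective increases to second order along curves through them. The cause is the oscillation of the iterates across the points where the objective is not differentiable. This oscillation acts as a stabilizing feedback, which we analyze by adapting the equivalent-control method for sliding modes [14]. We also prove that three is the least number of sources for which such a failure can occur with square-summable steps.

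Section II gives the setup and Section III the main results. Section IV develops a criterion for attraction, and Section V verifies it. Section VI concludes. Two proofs are deferred to the Appendix.

*Notation:* $X_i$ is row $i$ of $X$. Unless stated otherwise, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the entrywise Euclidean inner product and norm. The symbols $\oplus$ and $\otimes$ denote the direct sum and the Kronecker product.

## II. BOUNDED COMPONENT ANALYSIS SETUP

There are $p$ real sources, mixed without noise by $H\in\mathbb R^{q\times p}$ of rank $p$. The separator is $W\in\mathbb R^{p\times q}$. We make the assumption of [1] throughout.

*Assumption (A1):* The source samples include the vertices of their non-degenerate bounding hyper-rectangle.

Let $\Upsilon$ be the diagonal matrix of source ranges, and put
$$Q=WH\Upsilon,\qquad M=\Upsilon H^TH\Upsilon .$$
Every positive definite $M$ arises from some $H$. The objective $J_1$ is the volume of the principal hyper-ellipsoid of the outputs divided by that of their bounding hyper-rectangle. Under (A1) it is proportional to $|\det Q|/\prod_i\|Q_i\|_1$. By [1, eq. (61)], subgradient ascent on $\log J_1$ in $W$, with steps $\mu_t>0$, reads
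$$Q_{t+1}=Q_t+\mu_t\left(Q_t^{-T}-D_t^{-1}\operatorname{sign}Q_t\right)M. \tag{1}$$
Here the subscript $t$ is the iteration index, and $D_t$ is the diagonal matrix of the row $\ell_1$ norms of $Q_t$.

After normalizing rows, the stationary points are the matrices $Q^*=S^{-T}$ with $\operatorname{sign}Q^*=S$. Signed permutations are the perfect separators. All the others are saddles [1, Theorem 1].

We use two elementary facts.

* Replacing $(Q_t,\mu_t)$ by $(sQ_t,s^2\mu_t)$ preserves (1). A constant factor in the step rule therefore only rescales the initial point.
* Call an orbit *regular* if every $Q_t$ is nonsingular and has no zero entry. Almost every orbit is regular. Indeed, on each orthant the update is a rational map whose Jacobian determinant at $sQ$ tends to 1 as $s\to\infty$. It is thus a local diffeomorphism almost everywhere, so preimages of null sets are null.

The map $W\mapsto Q$ is linear and onto, so statements about open sets and null sets pass from $Q$ to $W$.

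## III. CONVERGENCE RESULTS

We say that $Q^*$ *captures* the iteration if $D_t^{-1}Q_t\to Q^*$ for almost every initial separator in some nonempty open set. Consider the rules
$$\mu_t=\gamma\,(t+t_0)^{-\alpha},\qquad t=0,1,\dots \tag{2}$$
Let $F$ be the $7\times7$ circulant matrix with first row $(-1,1,1,0,1,0,0)$. It is a classical weighing matrix [15], with $FF^T=4I$.

**Theorem 1:** In each case below there are a neighborhood of $M_0$ and a number $t_*$ such that the saddle $S^{-T}$ captures (1)–(2) for all $M$ in that neighborhood, all $\gamma>0$ and all $t_0\ge t_*$.

* **(a)** $p\ge3$, $\alpha=1$, $S=\begin{bmatrix}1&1\\1&-1\end{bmatrix}\oplus I_{p-2}$, and $M_0$ is the positive definite matrix constructed in Section V-C.
* **(b)** $\alpha=1$, $M_0=I$ and $S=F^{\otimes d}\oplus I_{p-7^d}$, where either $d=1$ and $p\ge7$, or $d\ge2$ and $p\ge2\cdot7^d$.
* **(c)** $p\ge8$, $0\le\alpha\le1$, $S=F\oplus I_{p-7}$ and $M_0=I_7\oplus\operatorname{diag}(m_8,\dots,m_p)$, where $m_j>0$ and $\sum_{j\ge8} m_j<7/3$.

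*Proof:* See Sections IV and V.

**Theorem 2:** Let $p=2$, $\sum\mu_t=\infty$ and $\sum\mu_t^2<\infty$. For every $H$ of rank two and almost every initial separator, $D_t^{-1}Q_t$ converges to a signed permutation.

*Proof:* See Appendix B.

*Remarks About Theorem 1:*

1. Case (b) covers orthogonal mixtures of independent binary sources of equal amplitude. In the limit, each of $7^d$ outputs mixes $4^d$ sources with equal weights. The largest admissible $d$ gives $7^d>p/14$. Case (c) includes $M_0=I$ for $p=8,9$.
2. Regular orbits visit only differentiable points, so the choice of subgradient plays no role. Capture also survives sufficiently small perturbations of order $\mu_t^2$ at every step (Theorem 3).
3. Every initialization with a positive density fails with positive probability. We do not claim that this probability is large.
4. The experiments in [1] use $\mu_t=0.5/(t+1)$. For that rule, Theorem 1 gives a positive-measure set of captured states at every sufficiently late iteration. We do not prove that these states are reached from $t=0$.

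## IV. A CRITERION FOR ATTRACTION

### A. The Averaged Field

We begin with an informal description. An entry that vanishes at $Q^*$ does not settle. From a value near zero with sign $\sigma$ it is thrown a distance of order $\mu_t$ in the direction $-\sigma$, and the next step throws it back. The return is shorter by an amount of order $\mu_t^2$ if the step has decreased or the output range has increased. The entry is then held near zero at every other iteration, and its signs adjust to cancel any small force. As a result, its mean displacement is *opposite* to the force. This displacement acts back on the remaining entries.

To make this precise, let $\mathcal Z$ be the set of zero positions of $S$, and let $X_{\mathcal Z}$ retain only those entries of $X$. Define
$$\mathcal E=\{E:\langle E_i,S_i\rangle=0\ \text{for all } i\},\qquad \mathcal T=\{E\in\mathcal E:E_{\mathcal Z}=0\}.$$
Then $\mathcal E=\mathcal T\oplus\mathcal N$, where $\mathcal N$ consists of the matrices supported on $\mathcal Z$. Put
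$$(\pi X)_i=X_i-\langle X_i,S_i\rangle Q^*_i,\qquad T(E)=-SE^TS .$$
The map $\pi$ projects onto $\mathcal E$, and $T$ is the derivative of $Q^{-T}$ at $Q^*$. The operator $T$ is self-adjoint and satisfies
$$T(\operatorname{diag}(v)Q^*)=-\operatorname{diag}(v)S,\qquad \langle T(E)_i,Q_i^*\rangle=0\quad(E\in\mathcal E). \tag{3}$$

A *configuration* consists of $S$ together with the following data:

* a positive definite matrix $M_0$;
* positive row gains $K=\operatorname{diag}(k_i)$;
* a number $\rho\ge0$, describing the decay of the steps;
* a partition $\mathcal Z=\mathcal Z^0\cup\mathcal Z^1$, specifying which entries are near zero at even and at odd times.

We require either that $M_0$ be diagonal, or that $M_0$ be strictly diagonally dominant and $\mathcal Z^1=\emptyset$. If $\rho=0$, we further require that $M_0$ be diagonal, that $\mathcal Z^1=\emptyset$, that each $S_iM_0$ be parallel to $Q_i^*$, and that
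$$k_i^{-2}=\beta_i:=(S_iM_0S_i^T)\sum_{j:(i,j)\in\mathcal Z}(M_0)_{jj}. \tag{4}$$

For signs $\sigma\in\{\pm1\}^{\mathcal Z}$ and $a\in\{0,1\}$, let $\sigma^a$ be the matrix equal to $\sigma$ on $\mathcal Z^a$ and zero elsewhere. Set
$$y^a=-K\sigma^aM_0,\qquad b_i^a=\|(y^a_{\mathcal Z})_i\|_1,\qquad c_i^a=b_i^a+\langle y_i^a,S_i\rangle,$$
$$g^a=K\left[T(z+\pi y^a)+\operatorname{diag}(b^a)S\right]M_0+\left[\rho I+\operatorname{diag}(c^a-c^{1-a})\right]y^a .$$
The *averaged field* on $\mathcal E$ is
$$f(z,\sigma)=\rho z+\tfrac12\pi(g^0+g^1). \tag{5}$$

### B. The Criterion

**Theorem 3:** Fix a configuration and any Euclidean structure on $\mathcal T$. Suppose there are a linear projection $\zeta$ of $\mathcal E$ onto $\mathcal T$, a point $u^*\in\mathcal T$, a radius $\varepsilon>0$ and a positive definite operator $P$ on $\mathcal N$ such that, for all $\sigma$ and all $u\in\mathcal T$:

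* **(C1)** $\langle u-u^*,\zeta f(u,\sigma)\rangle<0$ if $\|u-u^*\|=\varepsilon$;
* **(C2)** $\sigma_{ij}\,(Pf(u,\sigma)_{\mathcal Z})_{ij}<0$ for all $(i,j)\in\mathcal Z$ if $\|u-u^*\|\le\varepsilon$.

Let $\alpha=1$ if $\rho>0$, and let $\alpha\in[0,1]$ if $\rho=0$. Then there are a neighborhood of $M_0$ and numbers $t_*,\eta>0$ with the following property. For $M$ in that neighborhood, $\gamma>0$ and $t_0\ge t_*$, every regular orbit starting in a certain open ball satisfies $D_t^{-1}Q_t\to Q^*$. This remains true if arbitrary terms $e_t$ with $\|e_t\|\le\eta\mu_t^2/\|Q_t\|^3$ are added to (1).

*Proof:* See Appendix A.

The next lemma reduces (C1) and (C2) to a calculation with a quadratic polynomial.

**Lemma 1:** Let $\Phi(u,Y)$ be a quadratic polynomial on $\mathcal T\times\mathcal N$, and let $\Gamma$ multiply the entries of $\mathcal N$ by positive numbers $\Gamma_{ij}$. Suppose that

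* $\Phi$ is strictly convex in $Y$;
* $\min_Y\Phi(u,Y)$ is strictly concave in $u$;
* the critical point $(u^*,Y^*)$ satisfies $|Y^*_{ij}|<\Gamma_{ij}/2$ on $\mathcal Z$.

Then there are $\varepsilon,r_0>0$, depending only on $\Phi$ and $\Gamma$, such that the following implies (C1) and (C2). For some $\kappa>0$ and some projection $\zeta_0$ onto $\mathcal T$,
$$\zeta_0f(u,\sigma)=\kappa(\nabla_u\Phi+r_u),\qquad f(u,\sigma)_{\mathcal Z}=\Gamma(\nabla_Y\Phi+r_Y), \tag{6}$$
where the gradients are evaluated at $(u,-\Gamma\sigma/2)$, and $\|r_u\|,\|r_Y\|\le r_0$ for all $\sigma$ and all $\|u-u^*\|\le\varepsilon$.

*Proof:* Let $B$ be the Hessian of $\Phi$. By hypothesis, $B_{YY}\succ0$ and $\Sigma=B_{uu}-B_{uY}B_{YY}^{-1}B_{Yu}\prec0$. Take
$$\zeta E=\zeta_0E-\kappa B_{uY}B_{YY}^{-1}\Gamma^{-1}E_{\mathcal Z},\qquad P=(\Gamma B_{YY}\Gamma)^{-1}.$$
Substitution gives
$$\zeta f=\kappa\left[\Sigma(u-u^*)+r_u-B_{uY}B_{YY}^{-1}r_Y\right],$$
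$$Pf_{\mathcal Z}=-\tfrac12\sigma-\Gamma^{-1}Y^*+\Gamma^{-1}B_{YY}^{-1}\left[B_{Yu}(u-u^*)+r_Y\right].$$
The second identity gives (C2) when $\varepsilon$ and $r_0$ are small. The first gives (C1) when $r_0$ is also small compared with $\varepsilon$. ∎

## V. PROOF OF THEOREM 1

By Theorem 3, it suffices to find a configuration satisfying (C1) and (C2) in each case.

### A. Curvature at the Weighing Matrices

Let $S_0=F^{\otimes d}$, $n=7^d$ and $w=4^d$. On $n\times n$ matrices, $T(E)=-S_0E^TS_0$ satisfies $T^2=w^2I$.

**Lemma 2:** If $E$ is supported on the support of $S_0$, then $\langle E,TE\rangle\le\frac34w\|E\|^2$. If $d=1$ and $E$ is supported on the zeros of $F$, then $\langle E,TE\rangle\ge-3\|E\|^2$.

*Proof:* First let $d=1$. Let $A$ be the compression of $T$ to the 28 support positions, in the basis of matrix units multiplied by the signs of $F$. The entry of $-A$ between $(i,j)$ and $(i',j')$ is $F_{ij}F_{ij'}F_{i'j'}F_{i'j}$. Any two rows of $F$ are orthogonal and overlap in exactly two columns. Hence
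$$A=I+G-A_{\rm row}-A_{\rm col}.$$
Here $A_{\rm row},A_{\rm col}\succeq0$ are the indicator matrices of lying in the same row and in the same column. The matrix $G$ joins opposite corners of the rectangles in the support.

The graph of $G$ is the Coxeter graph [16], but we bound its spectrum directly. Write $[i,r]$ for position $(i,i+r)$ modulo 7. The edges are
$$[i,r]\sim[i+r,r],\qquad [i,2r]\sim[i+r,0],\qquad r\in\{1,2,4\}.$$
The Fourier transform in $i$ gives one $4\times4$ block for each seventh root of unity $\omega$. Its diagonal is $(0,\theta_1,\theta_2,\theta_4)$, with $\theta_r=\omega^r+\omega^{-r}$. Its other nonzero entries have modulus one and join the first index to the remaining three.

For $\omega=1$ the eigenvalues are $3,2,2,-1$. For $\omega\ne1$,
$$\sum_{r\in\{1,2,4\}}\frac1{2-\theta_r}=\frac14\sum_{k=1}^3\csc^2\frac{\pi k}7=2,$$
so a Schur complement shows that the block is at most $2I$. Thus $A\preceq I+G\preceq3I$ on the orthogonal complement of the all-ones vector. That vector is an eigenvector of $A$ with eigenvalue $-4$, so $A\preceq3I$.

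Since $\|T\|=4$, the spectrum of $-A/4$ lies in $[-3/4,1]$. For general $d$ the compression is $-(-A)^{\otimes d}$, and the first claim follows.

For the second claim, the eigenspace of $T$ with eigenvalue $4$ is $\{CF:C^T=-C\}$, of dimension 21. By the first claim it projects injectively, and hence onto, the 21-dimensional space of matrices supported on the zeros.

Suppose that $E\neq0$ lies in the latter space and $TE=-sE+u$, with $s>3$ and $u$ supported on the support of $F$. Applying $T$ gives $Au=su$, so $u=0$ and $s=4$. Then $E$ is orthogonal to the eigenspace above and hence to its projection. This forces $E=0$, a contradiction. ∎

### B. Cases (b) and (c)

Here $S=S_0\oplus I$ and $M_0=\operatorname{diag}(m_j)$, with $m_1=\dots=m_n=1$. Define
$$\chi_i=\sum_{j:(i,j)\in\mathcal Z^0}m_j-\sum_{j:(i,j)\in\mathcal Z^1}m_j .$$
Our choices will have $k_i=k$ and $\chi_i=\chi>0$ for all $i\le n$, and either $k=1$ or $\rho=0$.

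Each $S_iM_0$ is parallel to $Q^*_i$. So $\pi$ annihilates the term of (5) containing $\operatorname{diag}(b^a)S$, and by (3) it fixes the others. Consequently (6) holds with zero remainders, $\kappa=k$, $\zeta_0$ the orthogonal projection, $\Gamma_{ij}=k_im_j$ and
$$2\Phi=\langle u+Y,T(u+Y)\rangle+\rho\|u\|^2+\sum_{(i,j)\in\mathcal Z}\frac{\rho/k_i\pm\chi_i}{m_j}\,Y_{ij}^2. \tag{7}$$
The sign is plus on $\mathcal Z^0$ and minus on $\mathcal Z^1$. The critical point is the origin. The form (7) splits into the leading $n\times n$ block, which contains $\mathcal T$, and the remaining entries.

*1) The leading block:* Suppose that
$$\rho+\chi>w\quad(\text{or } \rho+\chi>3 \text{ if } d=1),\qquad \rho(\rho+\chi)+\tfrac34\chi w<w^2. \tag{8}$$
The first inequality gives strict convexity in $Y$, by $\|T\|=w$ or by Lemma 2.

Let $u$ be an eigenvector of the compression of $T$ to $\mathcal T$. Its eigenvalue satisfies $s\le3w/4$. Since $T$ preserves $\mathcal E$, we can write $Tu=su+v$ with $v\in\mathcal N$. From $T^2=w^2I$ we get $Tv=(w^2-s^2)u-sv$. Thus $u$ is an eigenvector of the Schur complement $\Sigma$, with eigenvalue
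$$\rho+s-\frac{w^2-s^2}{\rho+\chi-s}=\frac{\rho(\rho+\chi)+\chi s-w^2}{\rho+\chi-s}<0.$$
This is the required strict concavity.

*2) The remaining entries:* For $j>n$, put $x=(Y_{ij})_{i\le n}$ and $x'=(Y_{ji})_{i\le n}$. These contribute $-2x^TS_0x'$ to the first term of (7), and $S_0$ has operator norm $\sqrt w$. Each pair $n<j<l$ contributes $-2Y_{jl}Y_{lj}$. Strict convexity therefore holds if the coefficients in the last sum of (7) are positive, and the products of coupled coefficients exceed $w$ and $1$, respectively.

*3) Case (c):* Take $\rho=0$, $\mathcal Z^1=\emptyset$ and $K$ from (4). Then $\chi=3+\sum_{j\ge8}m_j\in(3,16/3)$, which is (8). For $j,l>7$ we have $\chi/m_j>1$, $\chi_j\ge7$ and $\chi_j/m_l>3$. So the conditions in 2) hold.

*4) Case (b):* Take $k=1$. For $p=7,8$, take $\mathcal Z^1=\emptyset$ and $\rho=1/2$. Then $\chi=p-4$, and (8) holds.

In all other cases $p\ge2n-w-1$. Choose $\chi\in\{1,2\}$ with $\chi\equiv p-w\pmod 2$. In each of the first $n$ rows, assign $(p-w-\chi)/2$ of the last $p-n$ positions to $\mathcal Z^1$. There are enough positions because $p\ge2n-w-\chi$. Assign all other zeros to $\mathcal Z^0$, and take $\rho$ slightly larger than $w-\chi$. Then (8) holds, and $\rho-\chi>0$ because $w\ge4$.

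Finally, in either situation, choose $k_j$ for $j>n$ so small that the conditions in 2) hold. Lemma 1 now proves (b) and (c).

### C. Case (a)

*1) Three sources:* Take $\mathcal Z^1=\emptyset$, $\rho=1/2$ and, for large $N$,
$$M_0=\begin{bmatrix}N/8&0&1/4\\0&7N/8&0\\1/4&0&1\end{bmatrix},\qquad K=\operatorname{diag}\left(1,1,\frac7{2N}\right).$$
Use $u_1(E)=\langle E_1,S_2\rangle$ and $u_2(E)=\langle E_2,S_1\rangle$ as orthonormal coordinates on $\mathcal T$. Order the zero positions as $(1,3),(2,3),(3,1),(3,2)$, and write
$$\Gamma=\operatorname{diag}\left(1,1,\tfrac7{16},\tfrac{49}{16}\right),\qquad (X_1,X_2,Y_1,Y_2)=-\tfrac12\Gamma\sigma,\qquad \bar u_i=u_i+\tfrac14X_i .$$
In (5) we have $b^0=(1,1,7/2)$, $c_i^0=1-\sigma_{i3}/4$ for $i=1,2$, and $c_3^0=7/2+O(1/N)$. Using $T(E)_i=-\sum_l\langle S_i,E_l\rangle S_l$, we obtain
$$\begin{aligned}
u_i(f)-\tfrac14f_{i3}&=\tfrac12u_i-(N-\tfrac1{16})\bar u_{3-i}-\tfrac38N-\tfrac1{32}\qquad(i=1,2),\\
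f_{13}&=-\tfrac14\bar u_2-(Y_1+Y_2)+\tfrac32X_1+\tfrac14,\\
f_{23}&=-\tfrac14\bar u_1-(Y_1-Y_2)+\tfrac32X_2+\tfrac14,\\
f_{31}&=-\tfrac7{16}(X_1+X_2)+4Y_1+O(1/N),\\
f_{32}&=-\tfrac{49}{16}(X_1-X_2)+4Y_2+O(1/N).
\end{aligned}$$
Let $\zeta_0E$ have coordinates $u_i(E)-E_{i3}/4$. Then (6) holds with $\kappa=N$, remainders $O(1/N)$ on bounded sets, and
$$\begin{aligned}\Phi={}&-\bar u_1\bar u_2+\tfrac34(X_1^2+X_2^2)-X_1(Y_1+Y_2)-X_2(Y_1-Y_2)\\&+\tfrac{32}7Y_1^2+\tfrac{32}{49}Y_2^2-\tfrac38(u_1+u_2)+\tfrac14(X_1+X_2).\end{aligned}$$
The minimum over $(Y_1,Y_2)$ is attained at $Y_1=\frac7{64}(X_1+X_2)$ and $Y_2=\frac{49}{64}(X_1-X_2)$. With $u_\pm=(u_1\pm u_2)/2$ and $X_\pm=(X_1\pm X_2)/2$, it equals
$$-(u_++\tfrac14X_+)^2+\tfrac{41}{32}X_+^2+(u_-+\tfrac14X_-)^2-\tfrac1{32}X_-^2-\tfrac34u_++\tfrac12X_+ .$$
The total coefficients of $X_+^2$ and $X_-^2$ are $39/32$ and $1/32$. Hence $\Phi$ is strictly convex in its four $\mathcal N$ variables. Minimizing over $X_\pm$ leaves the quadratic part $-\frac{41}{39}u_+^2-u_-^2$, which is strictly concave.

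At the critical point, $X_1=X_2=-11/41$, $Y_1=-\frac7{32}\cdot\frac{11}{41}$ and $Y_2=0$. These values satisfy the bounds in Lemma 1. Since $\Phi$ and $\Gamma$ do not depend on $N$, the lemma applies for all large $N$. Fix such an $N$.

*2) More sources:* Append $\nu I_{p-3}$ to both $M_0$ and $K$, with $\nu>0$ small, and keep $\mathcal Z^1=\emptyset$. The space $\mathcal T$ is unchanged, and the old components of $f$ change by $O(\nu)$.

For $i\le3<j$, equation (5) gives
$$f_{ij}=-\tfrac12k_i\nu\left[(\rho+c_i^0)\sigma_{ij}+O(\nu)\right],\qquad c_i^0>0.$$
For $j>3$, the off-diagonal part of row $j$ of $f$ is
$$-\tfrac12\nu\left[\rho\sigma_j+O(\nu)\right]M_0^{(j)},$$
where $M_0^{(j)}$ is $M_0$ with row and column $j$ deleted.

Let $\zeta$ ignore the new entries. Extend $P$ by the identity on the positions $i\le3<j$, and by $(M_0^{(j)})^{-1}$ on each row $j>3$. Then (C1) and (C2) hold for small $\nu$. This completes the proof of Theorem 1. ∎

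## VI. CONCLUSION

The volume-ratio BCA algorithm does not always separate from almost every initialization, although all its non-separating stationary points are saddles. For the steps $\gamma/(t+t_0)$ with $t_0$ large, it separates two sources from almost every start, but fails with positive probability on an open set of mixtures for every larger number of sources. A global convergence theorem must therefore restrict the mixture, the initialization or the step rule, or else modify the iteration. The unshifted rule $\gamma/(t+1)$, the other objectives of [6] and complex sources are not settled here.

## APPENDIX

### A. Proof of Theorem 3

Constants in $O(\cdot)$ depend only on the configuration and the data in (C1) and (C2). The symbol $o(1)$ denotes a quantity tending to zero, uniformly in $t$ and $\alpha$, as $t_0\to\infty$, $\eta\to0$ and $M\to M_0$. We first fix a small $\delta>0$, and then make all $o(1)$ terms small compared with $\delta$.

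*1) Step sizes:* By scaling, we may assume
$$\mu_t=\frac1{\rho(t+t_0)}\quad(\rho>0),\qquad \mu_t=t_0^{-1/2}(1+t/t_0)^{-\alpha}\quad(\rho=0).$$
Put $\lambda_t^4=1+2\sum_{\tau<t}\mu_\tau^2$ and $h_t=\mu_t/\lambda_t^2$. Then $h_t=o(1)$. For $t\ge1$ we have $h_t\le(2t)^{-1/2}$ and
$$\mu_{t-1}/\mu_t=1+(\rho+o(1))h_t,\qquad h_{t-1}/h_t=1+(\rho+o(1))h_t. \tag{9}$$
For $\rho>0$ the first relation follows from $\lambda_t=1+o(1)$. For $\rho=0$ it follows from $0\le\mu_{t-1}/\mu_t-1\le2/(t+t_0)$ and
$$\frac1{h_t}\le\frac1{\mu_t}+\Big(2\sum_{\tau<t}\frac{\mu_\tau^2}{\mu_t^2}\Big)^{1/2}\le\frac{3(t+t_0)}{\sqrt{t_0}}.$$
The second relation then follows from $\lambda_t^4/\lambda_{t-1}^4=1+2h_{t-1}^2$.

*2) Removing the oscillation:* Let $\sigma_t$ equal $\operatorname{sign}Q_t$ on $\mathcal Z^{t\bmod2}$ and zero elsewhere. Define
$$R_t=Q_t+\mu_{t-1}D_{t-1}^{-1}\sigma_{t-1}M .$$
Write $R_t=L_t(Q^*+h_tz_t)$, with $L_t$ diagonal and $z_t\in\mathcal E$, and put $K_t=\lambda_t^2L_t^{-2}$. To start, set $\mu_{-1}=\mu_0$ and $D_{-1}=L_{-1}=K^{-1/2}$, and let $\sigma_{-1}$ be the indicator matrix of $\mathcal Z^1$. The ball of initial points is given by
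$$\|R_0-K^{-1/2}(Q^*+h_0u^*)\|<\delta^2h_0 .$$

Let
$$\Omega=\{z\in\mathcal E:\ \|\zeta z-u^*\|\le\varepsilon,\ \langle z_{\mathcal Z},Pz_{\mathcal Z}\rangle\le\delta^2\}.$$
On this set $z-\zeta z=O(\delta)$. We prove by induction that $z_t\in\Omega$ for even $t$, and that for all $t$
$$\operatorname{dist}(z_t,\Omega)\le\delta,\quad \tfrac12K\preceq K_t\preceq2K,\quad \|L_t^{-1}L_{t-1}-I\|\le\delta h_t,\quad D_{t-1}\succeq\tfrac12L_{t-1}\succ0. \tag{10}$$
These statements hold at $t=0$, where $z_0=u^*+O(\delta^2)$.

*3) One step:* Assume (10) up to time $t$, and write $h=h_t$. The definition of $R_\tau$ first gives $D_\tau=L_\tau(I+O(h_\tau))$ for $0\le\tau\le t$. It then gives
$$L_t^{-1}Q_t=Q^*+h(z_t+y_t+o(1)),\qquad y_t=-K_t\sigma_{t-1}M_0. \tag{11}$$
We read off the signs of $Q_t$ from (11).

* Outside $\mathcal Z$ they are those of $S$.
* On $\mathcal Z^{(t-1)\bmod2}$ they are $-\sigma_{t-1}$, by diagonal dominance and $(z_t)_{\mathcal Z}=O(\delta)$.
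* On $\mathcal Z^{t\bmod2}$ the matrix $y_t$ vanishes, so $\sigma_t=\operatorname{sign}(z_t+o(1))$ there.

Thus $\operatorname{sign}Q_t=S+\sigma_t-\sigma_{t-1}$, and (1) becomes the exact identity
$$R_{t+1}-R_t=\mu_t(Q_t^{-T}-D_t^{-1}S)M+(\mu_tD_t^{-1}-\mu_{t-1}D_{t-1}^{-1})\sigma_{t-1}M+e_t. \tag{12}$$

Define $b_t,c_t$ from $y_t$ as in Section IV-A. By (11) and (3),
$$D_t=L_t\left[I+h\operatorname{diag}(c_t)+O(\delta h)\right],$$
$$Q_t^{-T}-D_t^{-1}S=hL_t^{-1}\left[T(z_t+\pi y_t)+\operatorname{diag}(b_t)S+O(\delta)\right].$$
Also $\mu_tL_t^{-2}=hK_t$ and $L_t^{-1}e_t=O(\eta h^2)$. Substituting these relations, (9) and (10) into (12), we get for $t\ge1$
$$L_t^{-1}(R_{t+1}-R_t)=h^2(g_t+O(\delta)),$$
where
$$g_t=K_t\left[T(z_t+\pi y_t)+\operatorname{diag}(b_t)S\right]M_0+\left[\rho I+\operatorname{diag}(c_t-c_{t-1})\right]y_t .$$
Separating the row scales from the component in $\mathcal E$ gives
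$$(L_{t+1})_{ii}=(L_t)_{ii}\left[1+h^2\langle(g_t)_i,S_i\rangle+O(\delta h^2)\right], \tag{13}$$
$$z_{t+1}=z_t+h\left[\rho z_t+\pi g_t+O(\delta)\right]. \tag{14}$$
At $t=0$, (12) still gives $L_1=L_0(I+O(h^2))$ and $z_1=z_0+O(h)$. In particular, the last two conditions of (10) hold at time $t+1$.

*4) Row scales:* If $\rho>0$, then $\sum h_t^2=o(1)$, so (13) gives $K_{t+1}=K+o(1)$.

If $\rho=0$, then (3) and the requirements preceding (4) show that $\langle(g_t)_i,S_i\rangle$ equals $(K_t)_{ii}^2\beta_i$ for odd $t$, and zero for even $t$. Hence, for $t\ge1$,
$$(L_{t+1})_{ii}^4-(L_t)_{ii}^4=4\mu_t^2\left[\beta_i\mathbf 1_{t\text{ odd}}+O(\delta)\right].$$
Summing, and using (4) and the monotonicity of $\mu_t$, we obtain $(L_{t+1})_{ii}^4=(\beta_i+O(\delta))\lambda_{t+1}^4$.

In both cases $K_{t+1}=K+O(\delta)$, which preserves the second condition of (10).

*5) Two steps:* Each step moves $z_t$ by $O(h)$. Thus $z_2\in\Omega$, and it remains to show that $z_t\in\Omega$ implies $z_{t+2}\in\Omega$ for even $t\ge2$.

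Put $\sigma=\sigma_t+\sigma_{t-1}$. Then $y_t=y^1+O(\delta)$ and $y_{t+1}=y^0+O(\delta)$. In $g_t$ we may replace $c_{t-1}$ by $c^0$ at a cost of $O(\delta)$. Indeed, either $M_0$ is diagonal and $c^0$ does not depend on the signs, or $y_t=0$. Adding two instances of (14) gives
$$z_{t+2}=z_t+2h\left[f(\zeta z_t,\sigma)+O(\delta)\right],\qquad \sigma=\operatorname{sign}(\xi+o(1)), \tag{15}$$
where $\xi=(z_t)_{\mathcal Z}$.

By compactness, (C2) holds with a uniform margin, which survives the $O(\delta)$ error. Any entry of $\xi$ whose sign differs from that of $\sigma$ is $o(1)$. So the change in $\langle\xi,P\xi\rangle$ is at most $h(-c\|\xi\|_1+o(1))$, for a constant $c>0$. This is negative when $\langle\xi,P\xi\rangle\ge\delta^2/2$. Otherwise a change of size $O(h)$ cannot raise it above $\delta^2$.

Likewise, (C1) holds with a uniform margin on some shell $\varepsilon'\le\|u-u^*\|\le\varepsilon$, with $\varepsilon'<\varepsilon$. On that shell (15) decreases $\|\zeta z_t-u^*\|$. From inside the shell, a change of size $O(h)$ cannot raise it above $\varepsilon$.

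Hence $z_{t+2}\in\Omega$, and the induction is complete. Finally, (11) gives $D_t^{-1}Q_t=Q^*+O(h_t)\to Q^*$. ∎

### B. Proof of Theorem 2

We consider only regular orbits. In the variable $V=QM^{-1/2}$, (1) is Euclidean gradient ascent. Write the rows of $V$ in polar coordinates $(r_i,\theta_i)$. Then
$$\log J_1=\log|\sin(\theta_1-\theta_2)|-\psi(\theta_1)-\psi(\theta_2)+\text{const},$$
where $\psi$ is Lipschitz with some constant $C$. Put $g_i=\partial\log J_1/\partial\theta_i$. One step adds $\arctan(\mu_tg_i/r_i^2)$ to $\theta_i$, and $\mu_t^2g_i^2/r_i^2$ to $r_i^2$. In particular, $\mu_t/r_i^2\to0$.

Let $\phi_t$ be the distance from $\theta_1-\theta_2$ to $\pi\mathbb Z$. Suppose $\cot\phi_t>C$ and $\mu_t/r_i^2\le1/2$. Then the rows rotate apart, each by at most $\arctan(\cot\phi_t)=\pi/2-\phi_t$, so $\phi_{t+1}\ge\phi_t$. When $\cot\phi_t\le C$, the rotations are $O(\mu_t)$. Hence $\inf_t\phi_t>0$. The $g_i$ are therefore bounded, and the $r_i$ converge.

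We use the following result of [9]. For a locally Lipschitz function definable in an o-minimal structure, and steps with $\sum\mu_t=\infty$ and $\sum\mu_t^2<\infty$, every limit point of a bounded subgradient sequence is Clarke stationary. It applies here after the arguments of the logarithms are truncated from below, which does not change the objective near the orbit.

At a normalized Clarke stationary point, $Q^{-T}$ agrees with $\operatorname{sign}Q$ on the support of $Q$. If $Q_{12}=0$, then $(Q^{-T})_{21}=0$, which forces $Q_{21}=0$. The other positions are symmetric. So $Q$ is either a signed permutation or one half of a $2\times2$ Hadamard matrix. These points are finite in number and the steps tend to zero, so $V_t$ converges.

Near a Hadamard point the objective is smooth, and its Hessian has a largest eigenvalue $\lambda_+>0$. To see this, note that replacing $Q$ by $\begin{bmatrix}1&s\\-s&1\end{bmatrix}Q$ multiplies $J_1$ by $1+s^2$ for small $s$.

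We finish with the standard unstable-cone argument (cf. [7], [8]). Let $\Pi$ project onto the top eigenspace, and let $\Delta$ be the difference of two orbits in a small ball around the point. For small steps, the inequality $\|\Pi\Delta\|\ge\|\Delta-\Pi\Delta\|$ is preserved, and it implies that $\|\Pi\Delta\|$ grows by a factor of at least $1+\mu_t\lambda_+/2$. Since $\sum\mu_t=\infty$, two late states that differ by a top eigenvector cannot both stay in the ball.

By Fubini's theorem, the states that stay form a null set. Take the union over countably many balls and starting times, and pull back to time zero as in Section II. Almost no orbit converges to a Hadamard point, which proves the theorem. ∎

## REFERENCES

[1] H. A. Inan, A. T. Erdogan and S. Cruces, "Stationary point characterization for a class of BCA algorithms," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[2] P. Comon and C. Jutten, Eds., *Handbook of Blind Source Separation*. Academic Press, 2010.

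[3] D.-T. Pham, "Blind separation of instantaneous mixture of sources based on order statistics," *IEEE Trans. Signal Process.*, vol. 48, 2000.

[4] F. Vrins and D.-T. Pham, "Minimum range approach to blind partial simultaneous separation of bounded sources: Contrast and discriminacy properties," *Neurocomputing*, vol. 70, 2007.

[5] S. Cruces, "Bounded component analysis of linear mixtures: A criterion of minimum convex perimeter," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[6] A. T. Erdogan, "A class of bounded component analysis algorithms for the separation of both independent and dependent sources," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[7] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, vol. 176, 2019.

[8] I. Panageas, G. Piliouras and X. Wang, "First-order methods almost always avoid saddle points: The case of vanishing step-sizes," in *Proc. NeurIPS*, 2019.

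[9] D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee, "Stochastic subgradient method converges on tame functions," *Found. Comput. Math.*, vol. 20, 2020.

[10] D. Davis and D. Drusvyatskiy, "Proximal methods avoid active strict saddles of weakly convex functions," *Found. Comput. Math.*, vol. 22, 2022.

[11] D. Davis, D. Drusvyatskiy and L. Jiang, "Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization," arXiv:2108.11832.

[12] P. Bianchi, W. Hachem and S. Schechtman, "Stochastic subgradient descent escapes active strict saddles on weakly convex functions," *Math. Oper. Res.*, vol. 49, 2024.

[13] Z. Cai, L. Lai and T. Li, "Global convergence of the subgradient method for robust signal recovery," arXiv:2601.10062, 2026.

[14] V. I. Utkin, *Sliding Modes in Control and Optimization*. Springer, 1992.

[15] A. V. Geramita and J. Seberry, *Orthogonal Designs: Quadratic Forms and Hadamard Matrices*. Marcel Dekker, 1979.

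[16] N. Biggs, "Three remarkable graphs," *Canad. J. Math.*, vol. 25, 1973.
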